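\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathrm{bp}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\Stab}{\mathrm{Stab}}

\begin{document}

\title{Efficiency versus approximate stability for resolute\\ and gender indifferent matching mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider marriage markets with $n$ women and $n$ men having complete and strict preferences. A mechanism is resolute if it selects a single matching, and gender indifferent if it commutes with one fixed exchange of names between women and men. Such mechanisms can be Pareto optimal but, for $n\ge 3$, cannot be stable. We prove that the Pareto optimal ones cannot even be approximately stable: each of them leaves at least $n^2/18-n$ blocking pairs at some preference profile. We then determine how this loss decreases as efficiency is relaxed. If Pareto optimality is required only after at most $t$ couples have been set aside, the best worst-case number of blocking pairs has order $n^2/(t+1)$, uniformly for $0\le t\le\sqrt n$ and $n$ large. In particular, the proportion of blocking pairs can tend to zero if and only if $t$ tends to infinity. The lower bound comes from an explicit profile. The upper bound combines a fixed point argument with an exchange process on partial matchings.
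\end{abstract}

\section{Introduction}

This paper is about the cost of treating the two sides of a matching market alike. We work in the marriage model of Gale and Shapley (1962), where $n$ women and $n$ men rank the individuals of the opposite side. A woman and a man block a matching if they prefer each other to their partners, and a matching without blocking pairs is stable. Deferred acceptance selects a stable, hence Pareto optimal, matching at every preference profile. It does so by giving different roles to the two sides.

A mild way to rule out that asymmetry is the gender indifference of Masarani and Gokturk (1989). One fixes a pairing $\varphi$ of women with men and asks that, when paired individuals exchange their names in the input, they also exchange them in the output. Bubboloni, Gori and Meo (2024) place this property, which they call $\langle\varphi\rangle$-symmetry, in a general theory of symmetry with respect to groups of permutations. They show that a resolute mechanism having all the symmetries of the market fails even a minimal optimality condition, while a resolute and $\langle\varphi\rangle$-symmetric one can be weakly Pareto optimal. They also reprove the theorem of Endriss (2020) that, for $n\ge3$, it cannot be stable, and they ask about the intermediate property of Pareto optimality.

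As far as existence is concerned, the answer can be found in Bade and Root (2023), whose neutral royalty mechanisms are resolute, gender indifferent and Pareto optimal. Thus the boundary between possibility and impossibility lies between Pareto optimality and stability. To locate it, we measure instability by the number of blocking pairs, as in Abraham et al.\ (2006) and Eriksson and H\"aggstr\"om (2008).

One might expect Pareto optimality to be harmless here. It is implied by stability, and a Pareto improvement never creates a blocking pair. However, a Pareto improvement can destroy the symmetry of a matching, and the consequences turn out to be severe.
\begin{itemize}
\item[(A)] Every resolute, $\langle\varphi\rangle$-symmetric and Pareto optimal mechanism leaves at least $n^2/18-n$ blocking pairs at some profile (Theorem \ref{lower}).
\end{itemize}
No Pareto optimal matching has more than $n(n-1)/2$ blocking pairs. Hence, up to a constant factor, the best such mechanism guarantees no more stability than Pareto optimality alone does.

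We next ask how much efficiency must be given up to escape (A). Call a matching $t$-Pareto optimal if it becomes Pareto optimal once at most $t$ of its couples are removed from the market.
\begin{itemize}
\item[(B)] Every resolute, $\langle\varphi\rangle$-symmetric and $t$-Pareto optimal mechanism leaves at least $\frac{n^2}{18(8t+1)}-n$ blocking pairs at some profile (Theorem \ref{lower}).
\item[(C)] Some resolute, $\langle\varphi\rangle$-symmetric, $t$-Pareto optimal and weakly Pareto optimal mechanism leaves at most $\frac{3n^2}{t+1}+2n(t+2)$ blocking pairs at every profile (Theorem \ref{upper}).
\end{itemize}
For $n$ large and $0\le t\le\sqrt n$, the two bounds agree up to an absolute constant. Moreover, by (C), the quadratic loss in (A) is not caused by symmetry alone: the proportion of blocking pairs vanishes as soon as the number of exceptional couples is allowed to grow, however slowly. Finally, (A) extends to a gap result for every level of symmetry.
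\begin{itemize}
\item[(D)] Let $U$ be any group of permutations that preserve or exchange the two sides. If a resolute, $U$-symmetric and Pareto optimal mechanism always leaves fewer than $n^2/18-n$ blocking pairs, then some resolute and $U$-symmetric mechanism is stable (Theorem \ref{gap}).
\end{itemize}

Let us compare these results with earlier work. The impossibility theorems of Endriss (2020), Bade and Root (2023) and Bubboloni et al.\ (2024) guarantee one blocking pair, and disjoint copies of their examples give linearly many. We know of no earlier quantitative study of Pareto optimality and stability under a symmetry requirement. For a different requirement, weak group strategy-proofness, Kuwahara and Sugano (2026) determine the best worst-case number of blocking pairs; in their setting that number does not change when Pareto optimality is added.

Some of our tools have known antecedents. Reading a $\varphi$-invariant profile as a roommates problem is an idea of Bade and Root (2023). Three groups that rank one another cyclically are used by Glitzner and Manlove (2026) to bound the number of blocking pairs per roommate. Their agents rank their own group first, whereas our argument depends on ranking it between the other two. The proof of (C) starts from a stable fractional matching with capacities, of the kind studied by Aharoni and Fleiner (2003) and Bir\'o and Fleiner (2016). Its main step, Proposition \ref{rounding}, extracts from that fractional matching an efficient integral one which misses few agents. The moves used there recall the proposal sequences of Tan and Hsueh (1995), and the final count is modeled on the Gallai--Edmonds theory (see Lov\'asz and Plummer, 1986).

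Section \ref{setup} describes the model. Section \ref{results} formulates the problem and states the bounds, Section \ref{general} deals with arbitrary groups, and Section \ref{conclusions} concludes. The proofs of the theorems are in the appendices.

\section{Setup of the model}\label{setup}

We mostly adopt the notation of Bubboloni et al.\ (2024).

\subsection{Preference profiles and matchings}

Let $n\ge2$, $W=\{1,\dots,n\}$, $M=\{n+1,\dots,2n\}$ and $I=W\cup M$. A preference profile $p$ assigns a linear order $p(x)$ on $M$ to each woman $x\in W$ and a linear order $p(y)$ on $W$ to each man $y\in M$. We write $\succ_{p(z)}$ and $\succeq_{p(z)}$ for the strict and weak preferences of $z\in I$, and $\mathcal P$ for the set of profiles.

A permutation is called an involution if its square is the identity; the identity itself is included. A matching is an involution $\mu$ of $I$ with $\mu(W)=M$, and its couples are the sets $\{x,\mu(x)\}$ with $x\in W$. We write $\mathcal M$ for the set of matchings. A pair $(x,y)\in W\times M$ blocks $\mu$ at $p$ if $y\succ_{p(x)}\mu(x)$ and $x\succ_{p(y)}\mu(y)$. The number of such pairs is $\bp(p,\mu)$, and $\mu$ is stable for $p$ if $\bp(p,\mu)=0$.

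A matching $\mu'$ Pareto dominates $\mu$ at $p$ if $\mu'\ne\mu$ and $\mu'(z)\succeq_{p(z)}\mu(z)$ for all $z\in I$. The matching $\mu$ is Pareto optimal if no matching Pareto dominates it, and weakly Pareto optimal if no matching is strictly preferred to it by all the individuals.

\begin{definition}
Let $t\ge0$ be an integer. A matching $\mu$ is \emph{$t$-Pareto optimal} for $p$ if there is a set $E$ of at most $t$ couples of $\mu$ such that no matching containing all the couples in $E$ Pareto dominates $\mu$ at $p$.
\end{definition}

The set $E$ may depend on $p$ and $\mu$. The case $t=0$ is Pareto optimality, and the condition weakens as $t$ grows. A stable matching is weakly Pareto optimal and $t$-Pareto optimal for every $t$. Note that $t$ counts the couples needed to obstruct all Pareto improvements, and not the individuals who would gain from one of them.

Two couples have a \emph{profitable swap} if all four individuals strictly gain by exchanging partners, that is, if both pairs formed across the two couples are blocking. A Pareto optimal matching has no profitable swap, and therefore satisfies
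\begin{equation}\label{half}
\bp(p,\mu)\le \frac{n(n-1)}2 .
\end{equation}

\subsection{Symmetric matching mechanisms}

A matching mechanism $F$ assigns a set $F(p)\subseteq\mathcal M$ to each $p\in\mathcal P$. It is resolute if all these sets are singletons, and it is a refinement of $F'$ if $F(p)\subseteq F'(p)$ for all $p$. It is stable, weakly Pareto optimal or $t$-Pareto optimal if all the matchings it selects are so. The mechanism selecting all the stable matchings is $ST$. For a resolute $F$, we set
\[
\bp(F)=\max\{\bp(p,\mu): p\in\mathcal P,\ \mu\in F(p)\}.
\]

Let $G^*$ be the group of the permutations $\psi$ of $I$ with $\psi(W)\in\{W,M\}$, and let $G$ be the subgroup defined by $\psi(W)=W$. For $\psi\in G^*$, the profile $p^\psi$ is defined by
\[
\psi(z_1)\succ_{p^\psi(\psi(z))}\psi(z_2)\iff z_1\succ_{p(z)}z_2,
\]
and $\mu^\psi=\psi\mu\psi^{-1}$. Given a subgroup $U\le G^*$, the mechanism $F$ is $U$-symmetric if $F(p^\psi)=\{\mu^\psi:\mu\in F(p)\}$ for all $p\in\mathcal P$ and $\psi\in U$. Passing from $(p,\mu)$ to $(p^\psi,\mu^\psi)$ only renames the individuals, so it preserves the number of blocking pairs and all the optimality conditions above.

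From now on a matching $\varphi\in\mathcal M$ is fixed. Gender indifference is symmetry with respect to the group $\langle\varphi\rangle$, which has order two.

\section{Research problem and main results}\label{results}

\subsection{The research problem}

\noindent{\bf Main Problem.} Estimate the minimum $\beta(n,t)$ of $\bp(F)$ over all the resolute, $\langle\varphi\rangle$-symmetric and $t$-Pareto optimal matching mechanisms $F$.

\medskip

Such mechanisms exist, for instance by Theorem \ref{upper} below. The minimum does not depend on $\varphi$, since any two matchings are conjugate in $G$. Dropping either resoluteness or symmetry would make it zero, as $ST$ and deferred acceptance show. In this notation, the theorem of Endriss (2020) says that $\beta(n,t)\ge1$ whenever $n\ge3$.

\subsection{A preliminary reduction}

For $U\le G^*$, let $\Stab_U(p)=\{\psi\in U:p^\psi=p\}$. We use the following criterion.

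\begin{proposition}[Bubboloni et al., 2024, Theorem 1]\label{criterion}
A $U$-symmetric mechanism $F$ has a resolute and $U$-symmetric refinement if and only if, for every $p\in\mathcal P$, some $\mu\in F(p)$ satisfies $\mu^\psi=\mu$ for all $\psi\in\Stab_U(p)$.
\end{proposition}

Call $p$ a \emph{mirror profile} if $p^\varphi=p$. Such a profile is the same as a family $(\succ_i)_{i\in W}$ of linear orders on $W$, through
\[
j\succ_i k\iff \varphi(j)\succ_{p(i)}\varphi(k)\iff j\succ_{p(\varphi(i))}k .
\]
We think of $i\in W$ as an \emph{index}, which stands for both woman $i$ and man $\varphi(i)$. Each index ranks all the indices, itself included.

For a permutation $\pi$ of $W$, let $\mu_\pi$ be the matching with couples $\{i,\varphi(\pi(i))\}$. Every matching has this form for exactly one $\pi$, and $\mu_\pi^\varphi=\mu_{\pi^{-1}}$. Hence, at a mirror profile, a resolute and $\langle\varphi\rangle$-symmetric mechanism must select $\mu_\sigma$ for an involution $\sigma$ of $W$. For such a $\sigma$,
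\begin{equation}\label{block}
(i,\varphi(j))\text{ blocks }\mu_\sigma\iff j\succ_i\sigma(i)\ \text{ and }\ i\succ_j\sigma(j).
\end{equation}
Moreover, $\mu_\pi$ Pareto dominates $\mu_\sigma$ if and only if $\pi\ne\sigma$ and, for every index $i$,
\begin{equation}\label{dominate}
\pi(i)\succeq_i\sigma(i)\quad\text{and}\quad\pi^{-1}(i)\succeq_i\sigma(i).
\end{equation}

\subsection{Impossibility and possibility results}

The first theorem is proved in Appendix \ref{app-lower}.

\begin{theorem}\label{lower}
Let $n\ge2$ and $t\ge0$. Every resolute, $\langle\varphi\rangle$-symmetric and $t$-Pareto optimal matching mechanism $F$ satisfies
\[
\bp(F)\ge\frac{n^2}{18(8t+1)}-n .
\]
\end{theorem}

The idea is easiest to see for $t=0$. Divide the indices into three groups of the same odd size, arranged in a cycle. Each index likes the preceding group best, then the other members of its own group, then the following group, and itself least. By parity, an involution fixes some index $u$. If two distinct members of the group following that of $u$ were paired, one of their couples would have a profitable swap with $\{u,\varphi(u)\}$. Thus a single fixed index forbids all pairings inside an entire group. As a result, many indices get a partner they like less than the other members of their own group, and those indices block with one another.

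The proof uses Pareto optimality only to exclude profitable swaps. So Theorem \ref{lower} remains true if we only require that no profitable swap is left after removing at most $t$ couples.

The second theorem is proved in Appendix \ref{app-upper}.

\begin{theorem}\label{upper}
Let $n\ge2$ and $t\ge0$. There exists a resolute, $\langle\varphi\rangle$-symmetric, $t$-Pareto optimal and weakly Pareto optimal matching mechanism $F$ such that
\[
\bp(F)\le\frac{3n^2}{t+1}+2n(t+2).
\]
\end{theorem}

This strengthens Theorem 6 in Bubboloni et al.\ (2024), which provides weak Pareto optimality alone. For example, with $t=\lfloor\sqrt n\rfloor$ we obtain a mechanism that is also Pareto optimal outside at most $\sqrt n$ couples and leaves at most $5n^{3/2}+4n$ blocking pairs.

\begin{corollary}\label{rate}
The following statements hold.
\begin{itemize}
\item[$(i)$] $n^2/18-n\le\beta(n,0)\le n(n-1)/2$.
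\item[$(ii)$] If $n$ is large enough and $0\le t\le\sqrt n$, then
\[
\frac1{288}\cdot\frac{n^2}{t+1}\le\beta(n,t)\le 6\cdot\frac{n^2}{t+1}.
\]
\item[$(iii)$] For a sequence $(t_n)$ of nonnegative integers, $\beta(n,t_n)/n^2\to0$ if and only if $t_n\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
$(i)$ Combine Theorem \ref{lower} with \eqref{half}.

$(ii)$ For $n$ large and $t\le\sqrt n$, we have $288(t+1)\le n$ and $2(t+1)(t+2)\le3n$. Since $18(8t+1)\le144(t+1)$, the bounds follow from Theorems \ref{lower} and \ref{upper}.

$(iii)$ If $(t_n)$ has a bounded subsequence, apply the lower bound in $(ii)$ along it. If $t_n\to\infty$, apply the upper bound in $(ii)$ to $\min\{t_n,\lfloor\sqrt n\rfloor\}$ and note that $\beta(n,t)$ is nonincreasing in $t$.
\end{proof}

\section{A generalization: arbitrary levels of symmetry}\label{general}

Bubboloni et al.\ (2024) suggest looking for positive results with other subgroups of $G^*$. One could hope for a subgroup that excludes stability but still admits an efficient and almost stable mechanism. The next theorem, proved in Appendix \ref{app-gap}, shows that there is none.

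\begin{theorem}\label{gap}
Let $U\le G^*$. Assume that some resolute, $U$-symmetric and Pareto optimal matching mechanism $F$ satisfies $\bp(F)<n^2/18-n$. Then there exists a resolute, $U$-symmetric and stable matching mechanism.
\end{theorem}

Thus, whenever resolute, $U$-symmetric and Pareto optimal mechanisms exist, the least value of $\bp(F)$ among them is either zero or lies between $n^2/18-n$ and $n(n-1)/2$.

\section{Conclusions and future research}\label{conclusions}

For resolute mechanisms, gender indifference is compatible with Pareto optimality, and it is compatible with a vanishing proportion of blocking pairs. It is not compatible with both. For $n$ large and at most $\sqrt n$ exceptional couples, we have determined the rate of exchange between the two goals up to a constant factor.

Some questions are left aside. Our bounds do not match when $t$ is much larger than $\sqrt n$. For $t=0$, they place $\beta(n,0)/n^2$ asymptotically between $1/18$ and $1/2$, and we do not know the exact constant. Finally, the proof of Theorem \ref{upper} relies on a fixed point and on extremal choices, and it would be useful to reach the same guarantee in polynomial time.

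\appendix

\section{Proof of Theorem \ref{lower}}\label{app-lower}

Set $k=4t+1$. If $n<9k$, the claimed bound is negative. Assume then that $n\ge9k$, and let $q$ be the largest odd integer not exceeding $n/(3k)$. We have
\begin{equation}\label{qsize}
q-1\ge\frac n{3k}-3\ge0 .
\end{equation}

Choose $k$ pairwise disjoint subsets of $W$ of size $3q$, called \emph{districts}. Split each district $C$ into three groups $C_0,C_1,C_2$ of size $q$, with subscripts read modulo $3$. Let $p$ be a mirror profile in which each $i\in C_r$ ranks the indices in five classes, as follows:
\[
C_{r-1}\ \succ_i\ C_r\setminus\{i\}\ \succ_i\ C_{r+1}\ \succ_i\ \{i\}\ \succ_i\ W\setminus C .
\]
The order inside each class is arbitrary. An index belonging to no district ranks itself first.

We know that $F(p)=\{\mu_\sigma\}$ for an involution $\sigma$ of $W$. Let $E$ be a set of at most $t$ couples witnessing the $t$-Pareto optimality of $\mu_\sigma$. Then no two couples outside $E$ have a profitable swap. The couples in $E$ contain at most $2t$ individuals. Hence there are at least $k-2t=2t+1$ districts $C$ such that, for all $i\in C$, neither $i$ nor $\varphi(i)$ belongs to a couple in $E$. Fix such a district.

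We first show that $\sigma(C)=C$. Suppose that $i\in C$ and $j=\sigma(i)\notin C$. The couples $\{i,\varphi(j)\}$ and $\{j,\varphi(i)\}$ are outside $E$. Since $i\succ_i j$ and $j\succ_j i$, they have a profitable swap, a contradiction.

As $|C|=3q$ is odd, $\sigma$ fixes some $u\in C$. By the cyclic form of the classes, we may assume $u\in C_0$. Suppose that $\sigma(i)=j$ for distinct $i,j\in C_1$. The couples $\{u,\varphi(u)\}$ and $\{i,\varphi(j)\}$ are outside $E$. Replacing them by $\{u,\varphi(j)\}$ and $\{i,\varphi(u)\}$ is a profitable swap, because
\[
j\succ_u u,\qquad u\succ_j i,\qquad u\succ_i j,\qquad i\succ_u u .
\]
This is again a contradiction. Thus every $i\in C_1$ satisfies $\sigma(i)\in C_0\cup C_2\cup\{i\}$.

Let
\[
Q_0=\{i\in C_0:\sigma(i)\in C_1\},\qquad Q_1=\{i\in C_1:\sigma(i)\notin C_0\}.
\]
If $c=|Q_0|$, then $|Q_1|=q-c$. For $r\in\{0,1\}$, each $i\in Q_r$ prefers all the other members of $C_r$ to $\sigma(i)$. By \eqref{block}, every ordered pair of distinct members of $Q_r$ gives a blocking pair. Since $q$ is odd, the district contributes at least
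\[
c(c-1)+(q-c)(q-c-1)\ge\frac{q^2+1}2-q=\frac{(q-1)^2}2
\]
blocking pairs.

Different districts contribute different pairs. Using \eqref{qsize}, we obtain
\[
\bp(p,\mu_\sigma)\ge(2t+1)\left(\frac{n^2}{18k^2}-\frac nk\right)\ge\frac{n^2}{18(8t+1)}-n,
\]
where the last step follows from $(2t+1)(8t+1)\ge k^2$ and $2t+1\le k$. \qed

\section{Proof of Theorem \ref{upper}}\label{app-upper}

In the first three subsections, $V$ is a nonempty finite set of indices, each $i\in V$ has a linear order $\succ_i$ on $V$, and $d$ is a positive real number. We write $\Rank_i(j)$ for the position of $j$ in $\succ_i$, the best position being $1$.

\subsection{A fractional matching with small entries}

The next lemma is a version of the known existence of stable fractional matchings with capacities. We include a short proof.

\begin{lemma}\label{weights}
There is a symmetric nonnegative matrix $(w_{ij})_{i,j\in V}$ such that:
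\begin{itemize}
\item[$(i)$] every row has sum $1$, and $w_{ij}\le1/d$ whenever $i\ne j$;
\item[$(ii)$] if $w_{ij}>0$, then $j\succeq_i i$;
\item[$(iii)$] if $w_{ik}>0$, $w_{jl}>0$, $j\succeq_i k$ and $i\succeq_j l$, then $w_{ij}>0$;
\item[$(iv)$] at most $(d+2)|V|$ ordered pairs $(i,j)$ with $i\ne j$ have $w_{ij}>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho_i=\Rank_i(i)\ge1$. For $r\in\prod_{i\in V}[0,\rho_i]$, define
\[
\alpha_{ij}(r)=\min\big\{1,\max\{0,\,r_i-\Rank_i(j)+1\}\big\}.
\]
Set $w_{ii}(r)=\alpha_{ii}(r)$ and $w_{ij}(r)=\alpha_{ij}(r)\alpha_{ji}(r)/d$ for $i\ne j$, and let $s_i(r)=\sum_jw_{ij}(r)$. By Brouwer's theorem, there is $r$ such that
\[
r_i=\min\big\{\rho_i,\max\{0,\,r_i+1-s_i(r)\}\big\}\qquad\text{for all }i\in V.
\]
Fix this $r$ and omit it from the notation. We cannot have $r_i=0$, since then $s_i=0$ and the right-hand side equals $1$. If $0<r_i<\rho_i$, the equation gives $s_i=1$. If $r_i=\rho_i$, it gives $s_i\le1$, while $s_i\ge w_{ii}=1$. This proves $(i)$.

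For all $i,j$, we have $w_{ij}>0$ if and only if both $\alpha_{ij}$ and $\alpha_{ji}$ are positive. Moreover, $\alpha_{ij}>0$ if and only if $\Rank_i(j)<r_i+1$. This yields $(iii)$ and, as $r_i\le\rho_i$, also $(ii)$.

Finally, each pair $i\ne j$ with $\alpha_{ij}=\alpha_{ji}=1$ has weight $1/d$, so there are at most $d|V|$ such ordered pairs. For each $i$, at most one $j$ satisfies $0<\alpha_{ij}<1$. Hence at most $2|V|$ further ordered pairs of distinct indices have positive weight, and $(iv)$ follows.
\end{proof}

Fix such a matrix. Two indices $i,j$ are \emph{adjacent} if $i\ne j$ and $w_{ij}>0$. For $Z\subseteq V$, let $N(Z)$ be the set of the indices adjacent to some member of $Z$; this set may meet $Z$. We write $N(i)$ for $N(\{i\})$ and set $w(i,Z)=\sum_{j\in Z}w_{ij}$.

\subsection{Configurations}

The following objects serve as certificates of Pareto optimality.

\begin{definition}
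A \emph{configuration} on $S\subseteq V$ is a pair $(\sigma,A)$ such that:
\begin{itemize}
\item $\sigma$ is an involution of $S$, and $w_{i\sigma(i)}>0$ for all $i\in S$;
\item $A\subseteq S$ contains exactly one member of each orbit $\{i,\sigma(i)\}$;
\item no adjacent $a,a'\in A$ satisfy both $a'\succ_a\sigma(a)$ and $a\succ_{a'}\sigma(a')$.
\end{itemize}
The members of $A$ are the \emph{leaders}, those of $S\setminus A$ are the \emph{followers}, and $\sigma(i)$ is the \emph{partner} of $i$. The set $S$ is \emph{feasible} if there is a configuration on it.
\end{definition}

An index fixed by $\sigma$ is a leader, and the empty set is feasible.

\begin{lemma}\label{efficient}
Every feasible set $S$ has a configuration $(\sigma,A)$ such that $\sigma$ is the only permutation $\pi$ of $S$ satisfying \eqref{dominate} for all $i\in S$.
\end{lemma}

\begin{proof}
Choose a configuration $(\sigma,A)$ on $S$ minimizing $\sum_{i\in S}\Rank_i(\sigma(i))$. Let $A_0$ be the set of the fixed points of $\sigma$, $A_1=A\setminus A_0$ and $B=S\setminus A$, so that $|A_1|=|B|$. Let $\pi$ satisfy \eqref{dominate} on $S$. By Lemma \ref{weights}$(iii)$, we have $w_{i\pi(i)}>0$ for all $i\in S$.

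Suppose that $a$ and $\pi(a)$ are both leaders. If they were distinct, they would be adjacent, and neither would be the partner of the other. By \eqref{dominate}, they would strictly prefer each other to their partners, which is not allowed. So $\pi(a)=a$. Then $a\succeq_a\sigma(a)$, and Lemma \ref{weights}$(ii)$ gives $a\in A_0$.

It follows that $\pi(A_1)\subseteq B$, and hence $\pi(A_1)=B$. Consequently $\pi$ sends each member of $A_0$ to a leader, and so fixes it. Let $\sigma'$ be the involution that fixes $A_0$ pointwise and exchanges $a$ with $\pi(a)$ for each $a\in A_1$. By \eqref{dominate}, we have $\sigma'(i)\succeq_i\sigma(i)$ for all $i\in S$. Therefore $(\sigma',A)$ is a configuration, and minimality gives $\sigma'=\sigma$. Thus $\pi$ agrees with $\sigma$ on $A$.

The permutation $\pi^{-1}$ also satisfies \eqref{dominate}, so it agrees with $\sigma$ on $A$ as well. This means that $\pi$ agrees with $\sigma$ on $B$.
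\end{proof}

\subsection{Large feasible sets}

We come to the main step.

\begin{proposition}\label{rounding}
There is a feasible set $S$ with $|V\setminus S|<3|V|/d$.
\end{proposition}

The proof uses two operations. Let $(\sigma,A)$ be a configuration on $S$ and let $u\in V\setminus S$. A leader $a$ \emph{wants} $u$ if $a$ is adjacent to $u$ and $u\succ_a\sigma(a)$. We call $u$ \emph{free} if no leader wants it.

\medskip

\noindent\emph{Release.} Suppose that a leader $a$ wants $u$. Remove the orbit of $a$ and add the orbit $\{a,u\}$, with leader $a$. The set of leaders is unchanged, $a$ is strictly better off, and the other leaders keep their partners. So we obtain a configuration.

\medskip

\noindent\emph{Capture.} Suppose that $u$ is free and that $v\in V$ is adjacent to $u$. Remove the orbit of $v$, if $v\in S$, and add the orbit $\{u,v\}$, with leader $u$. We say that $u$ captures $v$. The only new leader is $u$, whom no leader wants. So we again obtain a configuration.

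\medskip

For the same reason, a free index $u$ with $w_{uu}>0$ can be added to the configuration as a fixed point.

\begin{proof}[Proof of Proposition \ref{rounding}]
Among the complements of the feasible sets of maximum size, choose $D$ with $|N(D)|$ as large as possible. Assume, by contradiction, that $|D|\ge3|V|/d$. The sets $N(u)\setminus N(D\setminus\{u\})$, for $u\in D$, are pairwise disjoint. So there is $u_0\in D$ for which this set has size at most $|V|/|D|\le d/3$. Put $R=D\setminus\{u_0\}$.

A \emph{state} consists of an index $u\in V\setminus R$, called the \emph{token}, together with a configuration on $V\setminus(R\cup\{u\})$. There is a state with token $u_0$. By the choice of $D$, the token $u$ of any state satisfies
\[
|N(R\cup\{u\})|\le|N(D)|\le|N(R)|+d/3,
\]
and therefore
\begin{equation}\label{private}
|N(u)\setminus N(R)|\le d/3 .
\end{equation}

No operation can enlarge the feasible set of a state. Hence a leader who wants the token is not a fixed point, and the corresponding release leads to a state whose token is that leader's former partner. Likewise, if the token $u$ is free, then $w_{uu}=0$, and $u$ is adjacent neither to a member of $R$ nor to a fixed point. In that case $N(u)\neq\varnothing$, because the row of $u$ has sum $1$. For every $v\in N(u)$, the capture of $v$ leads to a state whose token is the former partner of $v$.

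Form the finite directed graph whose vertices are the states and whose arcs are these releases and captures. Every state has an outgoing arc. Choose a strongly connected component that no arc leaves, and a closed walk that traverses all its arcs. A release strictly lowers the sum of the ranks that the leaders give to their partners, so the walk contains a capture.

Let $Y\neq\varnothing$ be the set of the indices occurring as free tokens along the walk, and let $X=N(Y)\setminus Y$. By the above, $w_{yy}=0$ for all $y\in Y$, and $Y\cap N(R)=\varnothing$. In particular, $X\cap R=\varnothing$. By \eqref{private} and Lemma \ref{weights}$(i)$,
\begin{equation}\label{light}
w(u,Y)\le\tfrac13\qquad\text{whenever $u$ is the token of some state.}
\end{equation}
Moreover, every member of $N(Y)$ is captured somewhere along the walk, since all the captures available in the component are arcs of the component.

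Fix a state of the walk whose token $u^*$ is free, and let $(\sigma,A)$ be its configuration. As $u^*\in Y$ and $X\cap R=\varnothing$, the involution $\sigma$ is defined on all of $X$.

\medskip

\noindent\emph{Claim 1. No member of $X$ is a leader anywhere along the walk, and $\sigma(X)\subseteq Y$.}

Let $a\notin Y$ be a leader in some state of the walk. Only free tokens become leaders, and the walk is closed, so $a$ is a leader in all its states. Neither $a$ nor its current partner is ever captured, because either event would end the leadership of $a$. Thus the partner of $a$ can change only through releases performed by $a$. Each of these makes $a$ strictly better off, so a closed walk contains none. Hence the orbit of $a$ is the same throughout the walk, and its members are never captured. That orbit is therefore disjoint from $X$.

So, in every state of the walk, an orbit meeting $X$ has its leader in $Y$. Since $X\cap Y=\varnothing$, the claim follows.

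\medskip

Define
\[
X_0=\{v\in X:w(v,Y)>\tfrac13\},\quad X_1=X\setminus X_0,\quad L=\sigma(X_0),\quad K=Y\setminus L .
\]
By Claim 1, $L\subseteq Y$, and $K$ contains both $\sigma(X_1)$ and the token $u^*$. Thus
\begin{equation}\label{sizes}
|X_0|=|L|,\qquad|X_1|<|K| .
\end{equation}

\noindent\emph{Claim 2. No two members of $L$ are adjacent.}

Let $v\in X_0$. By \eqref{light}, $v$ is not the token of any state. So, along the walk, $v$ is never released and its partner is never captured. By Claim 1, $v$ never performs a release. Therefore its partner changes only when $v$ itself is captured.

Suppose that distinct $v,v'\in X_0$ have adjacent partners $y=\sigma(v)$ and $y'=\sigma(v')$. Go backwards along the closed walk, starting from the fixed state, to find the most recent capture of $v$ and the most recent capture of $v'$. They were performed by $y$ and $y'$, respectively. Say that the capture of $v'$ is the later one. Just before it, $y'$ was a free token and $y$ was already the partner of $v$. In that state $y'$ could have captured $y$, producing a state with token $v$. This contradiction proves the claim.

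\medskip

By Claim 2, and since $w_{yy}=0$ on $Y$, the matrix $w$ vanishes on $L\times L$. Every member of $K$ is the token of some state, so symmetry of $w$ and \eqref{light} give
\[
\sum_{y\in Y}w(y,Y)\le2\sum_{y\in K}w(y,Y)\le\tfrac23|K| .
\]
Now add up the rows of $w$ indexed by $Y$. Their positive entries lie in the columns indexed by $X\cup Y$. Using \eqref{sizes}, we get
\begin{align*}
|Y|&=\sum_{v\in X_0}w(v,Y)+\sum_{v\in X_1}w(v,Y)+\sum_{y\in Y}w(y,Y)\\
&\le|X_0|+\tfrac13|X_1|+\tfrac23|K|\ <\ |L|+|K|\ =\ |Y|,
\end{align*}
a contradiction.
\end{proof}

\subsection{Construction of the mechanism}

For $p\in\mathcal P$, let $H(p)$ be the set of the matchings that are weakly Pareto optimal and $t$-Pareto optimal for $p$ and have at most $3n^2/(t+1)+2n(t+2)$ blocking pairs. The mechanism $H$ is $\langle\varphi\rangle$-symmetric, and $H(p)\supseteq ST(p)\ne\varnothing$ for all $p$. By Proposition \ref{criterion}, it suffices to find, for each mirror profile $p$, an involution $\sigma$ of $W$ with $\mu_\sigma\in H(p)$.

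Let $j_1$ be the first choice of index $1$, possibly $j_1=1$. Put $V=W\setminus\{1,j_1\}$ and $d=3n/(t+1)$. If $V\ne\varnothing$, restrict the orders to $V$ and apply Lemma \ref{weights} and Proposition \ref{rounding}. We obtain a feasible set $S$ whose complement $D=V\setminus S$ satisfies $|D|<t+1$. Let $\sigma$ be the involution of $S$ given by Lemma \ref{efficient}. If $V=\varnothing$, take $S=D=\varnothing$. In both cases, extend $\sigma$ to $W$ by setting $\sigma(1)=j_1$, $\sigma(j_1)=1$ and $\sigma(i)=i$ for $i\in D$.

Woman $1$ receives her first choice, so $\mu_\sigma$ is weakly Pareto optimal.

Let $E$ consist of the couples $\{i,\varphi(i)\}$ with $i\in D$, so that $|E|\le t$. Suppose that $\mu_\pi$ contains these couples and that $\pi$ satisfies \eqref{dominate} on $W$. Then $\pi$ fixes $D$ pointwise, and $\pi(1)=\pi^{-1}(1)=j_1$. Hence $\pi$ agrees with $\sigma$ outside $S$ and permutes $S$. Lemma \ref{efficient} gives $\pi=\sigma$. Thus $\mu_\sigma$ is $t$-Pareto optimal.

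It remains to count the blocking pairs $(i,\varphi(j))$. None has $i=1$ or $j=1$. At most $2n(t+1)$ of them have $i$ or $j$ in $D\cup\{j_1\}$. If $i,j\in S$, then \eqref{block} and parts $(ii)$ and $(iii)$ of Lemma \ref{weights} give $i\ne j$ and $w_{ij}>0$. By part $(iv)$, there are at most $(d+2)n$ such pairs. Altogether,
\[
\bp(p,\mu_\sigma)\le(d+2)n+2n(t+1)=\frac{3n^2}{t+1}+2n(t+2),
\]
so $\mu_\sigma\in H(p)$. \qed

\section{Proof of Theorem \ref{gap}}\label{app-gap}

We use Theorem 12 in Bubboloni et al.\ (2024): for every profile $p$, the group $\Stab_{G^*}(p)$ is semiregular, that is, none of its nonidentity elements fixes an individual.

Assume that there is no resolute, $U$-symmetric and stable mechanism. By Proposition \ref{criterion} applied to $ST$, there is a profile $p$ at which no stable matching is fixed by all of $\Stab_U(p)$. The woman-optimal stable matching is unique (Gale and Shapley, 1962), so it is fixed by every element of $\Stab_U(p)\cap G$. Hence there is $\psi\in\Stab_U(p)\setminus G$. The group $\langle\psi\rangle$ is semiregular, and $F$ is $\langle\psi\rangle$-symmetric.

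If $\psi^2$ is the identity, then $\psi$ is a matching. Theorem \ref{lower}, with $\varphi=\psi$ and $t=0$, gives $\bp(F)\ge n^2/18-n$, against the hypothesis.

Otherwise $\psi^2$ has no fixed point, so $\psi(z)\ne\psi^{-1}(z)$ for all $z\in I$. In each orbit of $\langle\psi\rangle$ choose an individual $z$, and give $z$ a linear order whose first two entries are $\psi(z)$ and $\psi^{-1}(z)$. Give to $\psi^h(z)$ the image of that order under $\psi^h$. By semiregularity, this defines a profile $p'$. We have $(p')^\psi=p'$, and every individual $z$ ranks $\psi(z)$ first and $\psi^{-1}(z)$ second.

Let $F(p')=\{\mu\}$. By symmetry, $\mu$ commutes with $\psi$. If $\mu(z)=\psi^\varepsilon(z)$ for some $z\in I$ and $\varepsilon\in\{1,-1\}$, then
\[
z=\mu(\psi^\varepsilon(z))=\psi^\varepsilon(\mu(z))=\psi^{2\varepsilon}(z),
\]
which is impossible. So $\mu$ gives nobody a first or second choice. On the other hand, the matching with couples $\{x,\psi(x)\}$, for $x\in W$, gives every woman her first choice and every man his second. It Pareto dominates $\mu$, contradicting the Pareto optimality of $F$. \qed

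\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{2mm}

Abraham, D.J., Bir\'o, P., Manlove, D.F., 2006. ``Almost stable'' matchings in the roommates problem. In Approximation and Online Algorithms (WAOA 2005), Lecture Notes in Computer Science 3879, 1--14.

Aharoni, R., Fleiner, T., 2003. On a lemma of Scarf. Journal of Combinatorial Theory, Series B 87, 72--80.

Bade, S., Root, J., 2023. Royal processions: incentives, efficiency and fairness in two-sided matching. arXiv:2301.13037.

Bir\'o, P., Fleiner, T., 2016. Fractional solutions for capacitated NTU-games, with applications to stable matchings. Discrete Optimization 22, 241--254.

Bubboloni, D., Gori, M., Meo, C., 2024. Resolute and symmetric mechanisms for two-sided matching problems. arXiv:2404.01404.

Endriss, U., 2020. Analysis of one-to-one matching mechanisms via SAT solving: impossibilities for universal axioms. In Proceedings of the 34th AAAI Conference on Artificial Intelligence.

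Eriksson, K., H\"aggstr\"om, O., 2008. Instability of matchings in decentralized markets with various preference structures. International Journal of Game Theory 36, 409--420.

Gale, D., Shapley, L.S., 1962. College admissions and the stability of marriage. American Mathematical Monthly 69, 9--15.

Glitzner, F., Manlove, D., 2026. A minimax perspective on almost-stable matchings. arXiv:2601.14195.

Kuwahara, K., Sugano, T., 2026. The limits of stability under group strategy-proofness. arXiv:2612.04968.

Lov\'asz, L., Plummer, M.D., 1986. \emph{Matching theory}. North-Holland.

Masarani, F., Gokturk, S.S., 1989. On the existence of fair matching algorithms. Theory and Decision 26, 305--322.

Tan, J.J.M., Hsueh, Y.-C., 1995. A generalization of the stable matching problem. Discrete Applied Mathematics 59, 87--102.

\endgroup

\end{document}
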